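\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Proof of the Condition Number Bound\\
for Randomized QR-CholeskyQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CholeskyQR can be preconditioned by the triangular factor of a random sample of
rows. Fan, Guo and Lin bounded the condition number of the preconditioned matrix
by means of the matrix Chernoff inequality, whose usual proofs rest on Lieb's
concavity theorem or, for identically distributed summands, on the
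Golden--Thompson inequality. We give a short proof of their bound, with the same
constants, that uses none of these results. In a suitable basis, adding one
sampled row only raises one diagonal entry of a matrix with nonnegative
off-diagonal entries. Matrix exponentials can therefore be compared entry by
entry, and both tails follow from a single differential inequality.
\end{abstract}

\section{Introduction}

Least squares solvers and block orthogonalization methods often require the
reduced QR decomposition
\begin{equation}
A=QR,\qquad A,Q\in\R^{m\times n},\quad R\in\R^{n\times n},
\end{equation}
of a matrix with $m\gg n$. Here $Q^TQ=I$ and $R$ is upper triangular. CholeskyQR
obtains $R$ as the Cholesky factor of $A^TA$ and then sets $Q=AR^{-1}$. This is
fast, but forming $A^TA$ squares the condition number, so an ill-conditioned
input has to be preconditioned.

Fan, Guo and Lin \cite{FGL} apply CholeskyQR to $X=AR_1^{-1}$, where $R_1$ is the
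triangular factor of a random sample of rows of $A$. Such preconditioners had
been used for least squares in \cite{RT,AMT}, and their use in CholeskyQR is
studied further in \cite{GI}. The main theorem of Fan, Guo and Lin
\cite[Theorem~3.3]{FGL} is an explicit tail bound for $\cond(X)$ when all rows
are equally likely. With its two tolerance parameters set equal, the bound
appears earlier in Ipsen and Wentworth \cite[Theorem~4.1]{IW}. Both papers deduce
it from the matrix Chernoff inequality \cite[Theorem~5.1.1]{Tropp}, which carries
all of the difficulty.

In this paper, we prove the theorem from first principles. The proof has three
features. First, it needs only the spectral theorem, the exponential series,
one-variable calculus and Markov's inequality. Second, noncommutativity is
handled by a choice of basis, with no product formula, no trace inequality for
matrix products and no induction on the number of samples. Finally, the same
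argument covers weighted sampling \cite[Theorem~3.4]{FGL} and, after a change in
one step, sampling without replacement.

Section~\ref{sec:algs} recalls the algorithm, reviews the existing proofs and
credits the ideas we borrow. Section~\ref{sec:proof} contains the complete proof.
Section~\ref{sec:app} treats sampling without replacement.

\section{CholeskyQR and its randomized preconditioner}
\label{sec:algs}

As in \cite{FGL}, the matrix $A$ has rank $n$, the sample size is an integer
$l\ge n$, and the analysis is in exact arithmetic. We write $\|\cdot\|$ for the
Euclidean norm and $\cond(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$, with
$\cond(M)=\infty$ if the columns of $M$ are dependent.

\subsection{Randomized QR-CholeskyQR}

Algorithm~\ref{alg:rqr} is the method of \cite[Algorithm~2.6]{FGL}. If $R_1$ is
singular, the method breaks down and we set $\cond(X)=\infty$. The bounds below
thus include the probability of a breakdown.

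\begin{algorithm}[htbp]
\caption{$[Q,R]=\texttt{rQR-CholeskyQR}(A)$}
\label{alg:rqr}
\begin{algorithmic}[1]
\STATE Draw a sampling matrix $P\in\R^{l\times m}$.
\STATE Compute the factor $R_1$ of a reduced QR decomposition $PA=Q_1R_1$.
\STATE Set $X=AR_1^{-1}$.
\STATE Compute $[Q,R_2]=\texttt{CholeskyQR}(X)$ and set $R=R_2R_1$.
\end{algorithmic}
\end{algorithm}

\subsection{Strategies of choosing the submatrix}

Let $q_1^T,\dots,q_m^T$ be the rows of $Q$, and put
$\theta(Q)=\max_i\|q_i\|^2$. Since $Q^TQ=I$,
\begin{equation}
\label{eq:rows}
\sum_{i=1}^m q_iq_i^T=I,\qquad \sum_{i=1}^m\|q_i\|^2=n.
\end{equation}
In both strategies below, the $l$ rows of $PA$ are drawn independently.

\paragraph{Equal probability.}
Each draw returns row $i$ of $A$ with probability $1/m$.

\paragraph{Unequal probability.}
Each draw returns row $i$ of $A$, divided by $\|q_i\|$, with probability
$\|q_i\|^2/n$. Rows with $q_i=0$ are never drawn.

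\medskip
A dense Gaussian $P$ is also considered in \cite[Theorem~3.5]{FGL}, as a
theoretical supplement. That result is separate from the row sampling theorems,
and we do not treat it.

\subsection{Existing proofs review}

The problem reduces to bounding the extreme eigenvalues of a sum $Y$ of
independent rank-one matrices. We know of three approaches.

\begin{itemize}
\item The inequality quoted in \cite{FGL} is proved in \cite{Tropp} from Lieb's
theorem \cite{Lieb} that $M\mapsto\tr\exp(H+\log M)$ is concave on positive
definite matrices.

\item For identically distributed summands, the earlier method of Ahlswede and
Winter \cite{AW} gives the same constants, and it is the simplest previous proof
known to us. It removes the summands one at a time by the Golden--Thompson
inequality $\tr e^{B+C}\le\tr(e^Be^C)$, and bounds the exponential of each
summand in the semidefinite order; see \cite{LV} for a recent use. The standard
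proof of Golden--Thompson has three stages of its own: a bound on
$|\tr M^{2j}|$ by $\tr(M^TM)^j$, an iteration giving
$\tr(BC)^{2^k}\le\tr(B^{2^k}C^{2^k})$ for symmetric $B$ and $C$, and the Lie
product formula \cite[Section~2]{FT}.

\item Exchangeable pairs \cite{MJCFT} and symmetrization \cite{TroppElem} avoid
both theorems. They yield Hoeffding-type, Bernstein-type or moment bounds,
however, rather than the Chernoff exponents required here.
\end{itemize}

Our proof combines ideas from several sources. Applying Markov's inequality to
$\tr e^{tY}$ is due to \cite{AW}, and differential inequalities for
$\E\tr e^{tY}$ are used in \cite{MJCFT}. The particular differential inequality
below is a matrix version of the scalar size-bias argument of Arratia and
Baxendale \cite[Proposition~4.1]{AB}, which builds on Ghosh and Goldstein
\cite{GG}. Passing to a basis in which the off-diagonal entries are nonnegative
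is a device from the rank-one case of the Bessis--Moussa--Villani conjecture; see
Katsnelson \cite{Kats}. Stahl's theorem, which settles that conjecture in
general, is combined with Stein's method in \cite{TroppComp} to obtain a
different bound on $\lambda_{\min}(Y)$. Our contribution is the observation that
this elementary change of basis is enough to carry the scalar size-bias argument
over to row sampling with no loss. We have not found this argument in the
literature.

\section{Theoretical analysis}
\label{sec:proof}

We begin by removing $R$ from the problem. This step is well known
\cite{RT,AMT}; see also \cite[Lemma~2.1]{IW} and \cite[Proposition~3.1]{FGL}.

\begin{proposition}
\label{prop:cond}
In Algorithm~\ref{alg:rqr}, $\cond(X)=\cond(PQ)$.
\end{proposition}

\begin{proof}
Put $S=R_1R^{-1}$, so that $PQ=Q_1S$. If $R_1$ is singular, both sides are
infinite. Otherwise $X=QS^{-1}$. As $Q$ and $Q_1$ have orthonormal columns,
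$\cond(X)=\cond(S^{-1})=\cond(S)=\cond(PQ)$.
\end{proof}

Next we measure the effect of a single row. The matrix exponential does not
preserve the semidefinite order, but it does preserve the entrywise order on
matrices with nonnegative entries.

\begin{proposition}[Rank-One Update]
\label{prop:update}
Suppose $H\in\R^{n\times n}$ is symmetric and $\|v\|\le1$. For $t\ge0$,
\begin{equation}
\label{eq:update}
\tr e^{H}\le\tr e^{H+tvv^T}
\qquad\text{and}\qquad
v^Te^{H+tvv^T}v\le e^t\,v^Te^Hv .
\end{equation}
For $t\le0$, both inequalities are reversed.
\end{proposition}

\begin{proof}
Let $t\ge0$. Choose an orthonormal basis $u_1,\dots,u_n$ such that $v=\|v\|u_1$
and $u_2,\dots,u_n$ diagonalize the quadratic form of $H$ on $u_1^\perp$. For
$j\ge2$, choose the sign of $u_j$ so that $u_1^THu_j\ge0$. In this basis all
off-diagonal entries of $H$ are nonnegative. We may assume that the diagonal
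entries are nonnegative too, since adding $cI$ to $H$ multiplies every term of
\eqref{eq:update} by $e^c$. Now $vv^T=\diag(\|v\|^2,0,\dots,0)$, so
\[
0\le H\le H+tvv^T\le H+tI\qquad\text{entrywise}.
\]
These inequalities pass to all powers, and summing the exponential series gives
\[
e^H\le e^{H+tvv^T}\le e^te^H\qquad\text{entrywise}.
\]
Taking the trace in the left inequality and the $(1,1)$ entry in the right one
proves \eqref{eq:update}. For $t\le0$, apply \eqref{eq:update} with $H+tvv^T$ in
place of $H$ and $-t$ in place of $t$.
\end{proof}

The tail bound now follows by leaving out one sample. For $x>-1$, write
$f(x)=e^x/(1+x)^{1+x}$.

\begin{proposition}[Sums of Rank-One Matrices]
\label{prop:tail}
Suppose $v_1,\dots,v_l\in\R^n$ are independent and identically distributed, with
$\|v_k\|\le1$ and $\E\,v_kv_k^T=pI$ for some $p>0$. Set $Y=\sum_{k=1}^lv_kv_k^T$
and $\mu=lp$. Then for $\delta>0$ and $\varepsilon\in(0,1)$,
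\begin{equation}
\P\left[\cond(Y)\ge\frac{1+\delta}{1-\varepsilon}\right]
\le n\bigl[f(-\varepsilon)^\mu+f(\delta)^\mu\bigr].
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi(t)=\E\tr e^{tY}>0$. Since $Y$ is bounded, we may differentiate under
the expectation, and $\varphi'(t)=\E\tr(Ye^{tY})=\sum_k\E\,v_k^Te^{tY}v_k$. The
$l$ terms are equal by symmetry. Write $v=v_l$ and $Y=Z+vv^T$. For $t\ge0$,
\begin{equation}
\label{eq:chain}
\varphi'(t)=l\,\E\,v^Te^{tY}v
\;\le\; le^t\,\E\,v^Te^{tZ}v
\;=\;\mu e^t\,\E\tr e^{tZ}
\;\le\;\mu e^t\varphi(t).
\end{equation}
The two inequalities are Proposition~\ref{prop:update} with $H=tZ$. The middle
equality holds because $v$ is independent of $Z$ and $\E\,vv^T=pI$. For $t\le0$,
both inequalities are reversed. Hence $\log\varphi(t)-\mu e^t$ is largest at
$t=0$. Since $\varphi(0)=n$,
\[
\varphi(t)\le n\,e^{\mu(e^t-1)}\qquad\text{for all }t\in\R.
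\]
For $x>-1$ and $t=\log(1+x)$, Markov's inequality gives
\[
\P\bigl[\tr e^{tY}\ge e^{t(1+x)\mu}\bigr]\le n\,e^{\mu x-t(1+x)\mu}=nf(x)^\mu .
\]
For $x=\delta$ we have $t>0$, and this event contains
$\{\lambda_{\max}(Y)\ge(1+\delta)\mu\}$. For $x=-\varepsilon$ we have $t<0$, and
it contains $\{\lambda_{\min}(Y)\le(1-\varepsilon)\mu\}$. Outside these two
events, $Y$ is positive definite and $\cond(Y)<(1+\delta)/(1-\varepsilon)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Equal Probability Case; {\cite[Theorem~3.3]{FGL}}]
\label{thm:equal}
Let $A=QR\in\R^{m\times n}$ have rank $n$, and let $X$ be computed by
Algorithm~\ref{alg:rqr} from $l$ independent, uniformly chosen rows of $A$. For
all $\delta>0$ and $\varepsilon\in(0,1)$,
\begin{equation}
\label{eq:main}
\P\left[\cond(X)\ge\sqrt{\frac{1+\delta}{1-\varepsilon}}\right]
\le n\left[
\left(\frac{e^{-\varepsilon}}{(1-\varepsilon)^{1-\varepsilon}}\right)^{l/(m\theta(Q))}
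+\left(\frac{e^{\delta}}{(1+\delta)^{1+\delta}}\right)^{l/(m\theta(Q))}
\right].
\end{equation}
\end{theorem}

\begin{proof}
Let $i_1,\dots,i_l$ be the sampled indices, and put
$v_k=q_{i_k}/\sqrt{\theta(Q)}$. Then $\|v_k\|\le1$, and \eqref{eq:rows} gives
$\E\,v_kv_k^T=pI$ with $p=1/(m\theta(Q))$. Moreover $Y=(PQ)^T(PQ)/\theta(Q)$, so
$\cond(Y)=\cond(X)^2$ by Proposition~\ref{prop:cond}. Apply
Proposition~\ref{prop:tail}.
\end{proof}

Weighted sampling changes only the normalization of the rows.

\begin{theorem}[Unequal Probability Case; {\cite[Theorem~3.4]{FGL}}]
\label{thm:unequal}
Under the unequal probability strategy, \eqref{eq:main} holds with $l/n$ in place
of $l/(m\theta(Q))$.
\end{theorem}

\begin{proof}
Put $v_k=q_{i_k}/\|q_{i_k}\|$. Then $\|v_k\|=1$, $\E\,v_kv_k^T=I/n$ by
\eqref{eq:rows}, and $Y=(PQ)^T(PQ)$. Apply Propositions~\ref{prop:cond}
and~\ref{prop:tail} with $p=1/n$.
\end{proof}

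\paragraph{Summarization.}
Apart from the reduction to $Q$ and Markov's inequality, which the earlier proofs
also need, the argument consists of Proposition~\ref{prop:update} and the line
\eqref{eq:chain}. The basis depends on the sample, but the inequalities
\eqref{eq:update} do not refer to it, so they can be averaged. The saving comes
from using the structure of row sampling: each summand has rank one, and its mean
is a multiple of $I$. We do not claim a new proof of the matrix Chernoff
inequality for general summands, which the theorems do not require.

\section{Application: sampling without replacement}
\label{sec:app}

An implementation may prefer to draw $l\le m$ distinct rows. The bound for this
case is known \cite[Theorem~4.1]{IW}, and its proof uses an additional comparison
theorem of Gross and Nesme \cite{GN}. The argument above gives it directly.

\begin{proposition}
The bound \eqref{eq:main} also holds when the $l$ rows are drawn uniformly
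without replacement.
\end{proposition}

\begin{proof}
Define $v_k$ and $p$ as in the proof of Theorem~\ref{thm:equal}, and $v$ and $Z$
as in \eqref{eq:chain}. The $v_k$ are exchangeable, so only the middle equality
of \eqref{eq:chain} needs attention. We have $\E Z=cI$ with $c=(l-1)p$, and by
\eqref{eq:rows},
\[
\E\bigl[vv^T\mid i_1,\dots,i_{l-1}\bigr]
=\frac{mpI-Z}{m-l+1}=pI-\frac{Z-cI}{m-l+1}.
\]
Since $\E\tr(Z-cI)=0$, it follows that
\[
\E\,v^Te^{tZ}v
=p\,\E\tr e^{tZ}-\frac{\E\tr\bigl[(Z-cI)(e^{tZ}-e^{tc}I)\bigr]}{m-l+1}.
\]
The last trace is the sum of $(z-c)(e^{tz}-e^{tc})$ over the eigenvalues $z$ of
$Z$. It is nonnegative for $t\ge0$ and nonpositive for $t\le0$. The middle
equality of \eqref{eq:chain} thus becomes an inequality in the same direction as
the other two, and the rest of the proof is unchanged.
\end{proof}

\end{document}
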